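# A Slater-Free Hoffman Lemma for Mean–Covariance Ambiguity Sets on Ellipsoids, and Its Converse for Smooth Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability analysis in distributionally robust optimization relies on Hoffman type bounds, which estimate the Wasserstein distance to a moment ambiguity set by the residual of the moment conditions. We ask which convex bodies in $\mathbb R^d$, $d\ge2$, used as support sets, admit a Hölder bound of this kind with one constant for all attainable means and covariances. Ellipsoids do, with exponent $1/4$, and on the unit ball the constant is independent of the dimension. No convex body admits a larger exponent. Among bodies with $C^4$ boundary, only ellipsoids admit $1/4$. Among bodies with $C^6$ boundary, only ellipsoids admit an exponent above $1/6$, and a planar cubic oval attains $1/6$. No uniform bound exists if the boundary contains a segment, or if all moments up to an order $n\ge3$ are prescribed. On the ball we deduce a convergence rate, free of any Slater condition, for a relaxed discrete approximation scheme.

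**AMS subject classifications:** 90C15, 90C31, 44A60, 52A20

**Key words:** Hoffman lemma, moment ambiguity set, Wasserstein metric, characterization of ellipsoids, discrete approximation.

## 1. Introduction

A standard model in distributionally robust optimization (DRO) hedges against all distributions with a given support, mean and covariance; see Scarf [12] and Delage and Ye [4]. In practice the moments are estimated, and the support is often replaced by a finite set. The effect of both changes is controlled by an error bound, which says that a distribution with nearly correct moments is close to one with exactly correct moments.

Such bounds are known under Slater type conditions. Sun and Xu [15] and Zhang *et al.* [17] work with the total variation metric. Liu, Pichler and Xu [6] treat the Wasserstein metric and discrete approximation; see also Chen *et al.* [3]. Their constants depend on the margin in the Slater condition. For prescribed mean and covariance, this margin vanishes as the covariance becomes singular.

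Liu, Yuan and Zhang [7, Theorem 3.3 and Example 3.2] state a linear Wasserstein bound on any compact support, with no regularity condition, and apply it with one constant to perturbed moments. This statement is too strong. In their Example 3.1, prescribe an interior mean $\mu_0$ and the variance bound zero. Then $\frac12(\delta_{\mu_0-t}+\delta_{\mu_0+t})$ has residual $t^2$ and distance $t$. Their proposal nevertheless raises a natural question:

> Which supports admit a Hölder error bound whose constant does not depend on the prescribed moments, and with what exponent?

On the whole space, the affine couplings behind Gelbrich's formula [5] give the exponent $1/2$ for bounded residuals, but they do not respect a support constraint. Sturm's Hölder bounds [13] concern distances between matrices for one fixed system. The qualitative form of our question is the openness of a barycentre map, studied abstractly by O'Brien [9] and Papadopoulou [10]. We know of no earlier uniform rate on a convex body in dimension $d\ge2$.

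Our results, all for convex bodies with $d\ge2$, are the following.

- Ellipsoids admit the exponent $1/4$. On the unit ball the constant is at most $5$ in every dimension, even for the 2-Wasserstein metric (Theorem 3.1).
- No body admits a larger exponent. A body that is not strictly convex, such as a box or a simplex, admits none (Theorem 3.2).
- A $C^4$ body with exponent $1/4$ is an ellipsoid, and so is a $C^6$ body with exponent above $1/6$ (Theorem 3.3). In the plane the threshold $1/6$ is sharp (Theorem 3.4).
- If all moments up to an order $n\ge3$ are prescribed, no body admits a uniform bound (Theorem 3.5).

Section 4 gives the consequences for optimal values and discrete approximation.

We use the following notation. The support $\Xi\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior, and $\mathscr P(\Xi)$ is the set of probability measures on it. We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{\rm tr}$ for the trace norm, and $a_+,a_-$ for positive and negative parts. A *quadratic* is a polynomial of degree at most two, normed by its coefficient vector. The letters $c,C$ denote positive constants that may change from line to line.

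## 2. Metrics and uniform error bounds

Let $\mu_P$ and $\Sigma_P$ be the mean and covariance of $P$. Put

$$m(P):=(\mathbb E_P\xi,\ \mathbb E_P\xi\xi^T),\qquad \mathcal M:=m(\mathscr P(\Xi)),\qquad \mathcal P(m):=\{P\in\mathscr P(\Xi):m(P)=m\}.$$

For $p=1,2$, the Wasserstein distance $W_p(P,Q)$ is the least value of $\|X-Y\|_{L^p}$ over random vectors $X\sim P$ and $Y\sim Q$. The distance to a set is the corresponding infimum. Kantorovich–Rubinstein duality and the minimax theorem give

$$W_1(P,\mathcal P(m))=\max_{f\ 1\text{-Lipschitz}}\big(\mathbb E_Pf-\phi_f(m)\big),\qquad \phi_f(m):=\max_{Q\in\mathcal P(m)}\mathbb E_Qf. \tag{2.1}$$

**Definition 2.1.** The body $\Xi$ *admits the exponent* $\alpha>0$ if there is $\kappa$ such that

$$W_1(P,\mathcal P(m))\le\kappa\|m(P)-m\|^\alpha\qquad\text{for all }P\in\mathscr P(\Xi),\ m\in\mathcal M.$$

This property is invariant under invertible affine maps and passes to smaller exponents. It also passes to planar sections, since the first two moments determine whether a measure is carried by a given plane.

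**Definition 2.2.** If $m,m'$ have means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$, their *Gelbrich distance* $G(m,m')$ is given by

$$G(m,m')^2:=\|\mu-\mu'\|^2+\min_{O^TO=I}\|\Sigma^{1/2}-\Sigma'^{1/2}O\|_F^2 .$$

See [1] for equivalent forms. Gelbrich's inequality [5] and the Powers–Størmer inequality [11] give, respectively,

$$G(m(P),m(Q))\le W_2(P,Q),\qquad G(m,m')^2\le\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_{\rm tr}. \tag{2.2}$$

The next lemma collects three standard devices.

**Lemma 2.1.**

*(i) For $P\in\mathscr P(\Xi)$ and $m\in\mathcal M$, there are $X\sim P$ and a bounded random vector $Y$ in $\mathbb R^d$ with moments $m$ such that $\|X-Y\|_{L^2}=G(m(P),m)$.*

*(ii) Let $F$ be a quadratic that is nonnegative on $\Xi$, with zero set $Z$ in $\Xi$. If $\mathbb E_QF=0$, then $W_1(P,\mathcal P(m(Q)))\ge\mathbb E_P\operatorname{dist}(\xi,Z)$ for every $P$.*

*(iii) Let $\Phi$ be a vector of continuous functions whose span contains $1$, and let $U\in\mathscr P(\Xi)$ be such that $H=\mathbb E_U\Phi\Phi^T$ is invertible. Put $K(z,w)=\Phi(z)^TH^{-1}\Phi(w)$. If $z\in\Xi$, $c>0$ and $c|K(z,\cdot)|\le1$ on the support of $U$, then*

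$$P_z:=c\,\delta_z+(1-cK(z,\cdot))\,U$$

*is a probability measure with $\mathbb E_{P_z}\Phi=\mathbb E_U\Phi$.*

*Proof.* (i) Write $X=\mu_P+\Sigma_P^{1/2}\zeta$, where $\zeta$ is bounded and centred with identity covariance. On $\ker\Sigma_P$ its coordinates can be taken to be independent random signs. Set $Y=\mu+\Sigma^{1/2}O\zeta$ with $O$ optimal.

(ii) Every member of $\mathcal P(m(Q))$ is carried by $Z$.

(iii) The measure is nonnegative, and $\mathbb E_U[K(z,\cdot)\Phi]=\Phi(z)$. □

## 3. Stability of moment ambiguity sets

### 3.1. Ellipsoidal support

Sturm and Zhang [14] show that every mean and covariance with $\|\mu\|^2+\operatorname{tr}\Sigma\le1$ is attained on the unit ball. Their rank-one decomposition repeatedly combines a point outside the ball with a point inside. We use the same pairing and estimate its transport cost.

**Lemma 3.1.** *Let $g(y)=\|y\|^2-R^2$ with $R>0$, and let $\nu$ be a compactly supported probability measure on $\mathbb R^d$ with $\mathbb E_\nu g\le0$. Then there is a probability measure $Q$ on the ball $\{g\le0\}$ such that*

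$$m(Q)=m(\nu),\qquad W_2(\nu,Q)^2\le2\,\mathbb E_\nu g_+ .$$

*Proof.* First let $\nu=p\delta_y+(1-p)\delta_{y'}$, where $g(y)>0>g(y')$ and $\mathbb E_\nu g=0$. The line through $y$ and $y'$ cuts a chord of length $2s$ from the ball. Let $r$ be the signed distance along this line from the midpoint of the chord, so that $g=r^2-s^2$. Orient the line so that $y,y'$ have coordinates $r_1>s$ and $r_2\in(-s,s)$.

Regard $r$ as a random variable under $\nu$. Since $\mathbb Er^2=s^2$, there is a random variable $r'\in\{\pm s\}$ with $\mathbb Er'=\mathbb Er$. It has the same second moment as $r$, and

$$\mathbb P(r'=s)=\frac{p(r_1+s)+(1-p)(r_2+s)}{2s}\ge p .$$

We may therefore couple the two so that $r'=s$ whenever $r=r_1$. Then

$$\mathbb E(r-r')^2=2\,\mathbb E[(r-r_2)(r-r')]=2p(r_1-r_2)(r_1-s)\le2p(r_1^2-s^2).$$

This proves the lemma for such two-point measures.

In general put $a=\mathbb E_\nu g_+$ and $b=\mathbb E_\nu g_-\ge a$. If $a=0$, take $Q=\nu$. Otherwise

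$$\nu=\frac1b\iint_{g(y)>0>g(y')}\big(g_-(y')\delta_y+g_+(y)\delta_{y'}\big)\,\nu(dy)\nu(dy')+\nu|_{\{g=0\}}+\Big(1-\frac ab\Big)\nu|_{\{g<0\}} .$$

The function $g$ integrates to zero against each two-point measure in the integral. Apply the first step to each of them, after normalization, and leave the last two terms in place. The moments are preserved, and the total squared cost is at most $2a$. □

**Theorem 3.1.** *Suppose $\Xi$ is the unit ball and $P\in\mathscr P(\Xi)$.*

*(i) Let $m\in\mathcal M$ have mean $\mu$ and covariance $\Sigma$, and put $G=G(m(P),m)$. Then*

$$W_2(P,\mathcal P(m))\le G+2\sqrt G\le5\big(\|\mu_P-\mu\|+\|\Sigma_P-\Sigma\|_{\rm tr}\big)^{1/4}.$$

*(ii) For $\mu\in\Xi$ and $\Sigma\succeq0$, the set $\mathcal Q=\{Q\in\mathscr P(\Xi):\mu_Q=\mu,\ \Sigma_Q\preceq\Sigma\}$ satisfies*

$$W_2(P,\mathcal Q)\le7\big(\|\mu_P-\mu\|+\operatorname{tr}(\Sigma_P-\Sigma)_+\big)^{1/4}.$$

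*In particular, every ellipsoid admits the exponent $1/4$.*

*Proof.* Let $X\sim P$, let $Y$ be bounded with $\mathbb E\|Y\|^2\le1$, and put $\eta=\|X-Y\|_{L^2}\le2$. Since $\|X\|\le1$,

$$\mathbb E(\|Y\|^2-1)_+\le\mathbb E\big[\|X-Y\|(\|X\|+\|Y\|)\big]\le2\eta .$$

By Lemma 3.1, some $Q\in\mathscr P(\Xi)$ has the moments of $Y$ and satisfies

$$W_2(P,Q)\le\eta+2\sqrt\eta\le(2+\sqrt2)\sqrt\eta. \tag{3.1}$$

Write $e=\|\mu_P-\mu\|\le2$.

Part (i). Take $Y$ from Lemma 2.1(i). By (2.2), $G^2\le2(e+\|\Sigma_P-\Sigma\|_{\rm tr})$. The claim follows from (3.1) and $(2+\sqrt2)2^{1/4}<5$.

Part (ii). Let $D=(\Sigma_P-\Sigma)_+$ and $T=[\Sigma^{1/2}\ \ D^{1/2}]$, so that $TT^T\succeq\Sigma_P$. With $T^\dagger$ the pseudoinverse, $\zeta=(\zeta_1,\zeta_2)=T^\dagger(X-\mu_P)$ has covariance at most $I$, and $T\zeta=X-\mu_P$. Hence $Y_1=\Sigma^{1/2}\zeta_1$ is centred with covariance at most $\Sigma$, and $\|X-\mu_P-Y_1\|_{L^2}^2\le\operatorname{tr}D$. It follows that

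$$\|Y_1\|_{L^2}\le\sqrt{1-\|\mu_P\|^2}+\sqrt{\operatorname{tr}D}\le\sqrt{1-\|\mu\|^2}+\sqrt{2e}+\sqrt{\operatorname{tr}D}.$$

Set $Y=\mu+\lambda Y_1$, with the largest $\lambda\in[0,1]$ for which $\mathbb E\|Y\|^2\le1$. Then

$$\eta\le e+\sqrt{2e}+2\sqrt{\operatorname{tr}D}\le\sqrt{12(e+\operatorname{tr}D)}.$$

Now use (3.1) and $(2+\sqrt2)12^{1/4}<7$. □

Part (ii) covers the multivariate form of the equality and inequality system in [7, Example 3.1].

### 3.2. General convex support

We write $\xi=(x,y)$ in the plane.

**Theorem 3.2.**

*(i) If $\partial\Xi$ contains a segment, there are $P\in\mathscr P(\Xi)$ and $m_j\to m(P)$ in $\mathcal M$ with $\inf_jW_1(P,\mathcal P(m_j))>0$.*

*(ii) Suppose $d=2$, $\Xi\subset\{y\ge0\}$, and for some $c_0>0$ and $k\ge2$ the points $(\pm c_0h^{1/k},h)$ lie in $\Xi$ for all small $h\ge0$. Then $\Xi$ admits no exponent above $1/(2k)$.*

*(iii) No convex body in dimension $d\ge2$ admits an exponent above $1/4$.*

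*Proof.* Part (i). Pass to a planar section through the segment and an interior point. In suitable affine coordinates it lies in $\{y\ge0\}$ and contains $(\pm3,0)$ and $(0,1)$. For $0<\varepsilon\le1/3$, let

$$P=\tfrac15\delta_{(-1,0)}+\tfrac45\delta_{(3/2,0)},\qquad Q_\varepsilon=\tfrac12\delta_{(0,0)}+\tfrac12\delta_{(2,\varepsilon)} .$$

Then $m(Q_\varepsilon)\to m(P)$. Every member of $\mathcal P(m(Q_\varepsilon))$ is carried by the line $y=\varepsilon x/2$, and hence by $\{x\ge0\}$. Its distance from $P$ is at least $1/5$.

Part (ii). By (i), we may assume that $\Xi$ is strictly convex. Put $\ell(h)=\max\{x:(x,h)\in\Xi,\ (-x,h)\in\Xi\}$. Then $\ell(h)\ge c_0h^{1/k}$, and $\ell(h)\to0$ as $h\to0$. There are arbitrarily small $h$ with

$$\ell(4h)-\ell(h)\ge c_0(4^{1/k}-1)h^{1/k}.$$

Indeed, summing the opposite inequality at $h/4,h/16,\dots$ would give $\ell(h)<c_0h^{1/k}$. For such $h$, set $t=\min\{\ell(4h),2\ell(h)\}$ and

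$$P=\tfrac34\delta_{(0,0)}+\tfrac18\delta_{(t,4h)}+\tfrac18\delta_{(-t,4h)},\qquad Q=\tfrac12\delta_{(t/2,h)}+\tfrac12\delta_{(-t/2,h)}. \tag{3.2}$$

Both measures lie in $\mathscr P(\Xi)$. Their moments agree, except that $\mathbb E_Py^2-\mathbb E_Qy^2=3h^2$. Every member of $\mathcal P(m(Q))$ is carried by the chord at height $h$, which has an endpoint with $|x|=\ell(h)$. Therefore

$$W_1(P,\mathcal P(m(Q)))\ge(t-\ell(h))/8\ge ch^{1/k}.$$

An admitted exponent $\alpha$ must satisfy $2\alpha\le1/k$.

Part (iii). In a planar section, apply (ii) with $k=2$ at a point where an inscribed disc touches the boundary. □

### 3.3. Smooth support

We need two classical facts.

**(M)** Let a planar convex body have $C^\infty$ boundary with positive curvature. Then the osculating conic at some boundary point is circumscribed. In particular, some nonzero quadratic $F$ is nonnegative on the body, and the derivatives of orders $0,\dots,4$ of $F$ along the boundary vanish at that point. This is due to Mukhopadhyaya; see Thorbergsson and Umehara [16, §§1 and 4].

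**(B)** If all planar sections of a convex body through a fixed interior point are ellipses, the body is an ellipsoid [2, (16.12)].

The assertion about $F$ in (M) extends to $C^4$ boundaries of positive curvature. To see this, approximate the boundary in $C^4$ by smooth curves, normalize the quadratics, and pass to a convergent subsequence of the quadratics and contact points.

We also use the following consequence of Rolle's theorem. If a $C^k$ function $h$ has $k$ distinct zeros in $J=[x-r,x+r]$, then

$$|h(x)|\le\frac{r^k}{k!}\max_J|h^{(k)}|. \tag{3.3}$$

**Theorem 3.3.** *Suppose $\Xi$ admits the exponent $\alpha$, and either (a) $\partial\Xi$ is $C^4$ and $\alpha=1/4$, or (b) $\partial\Xi$ is $C^6$ and $\alpha>1/6$. Then $\Xi$ is an ellipsoid.*

*Proof.* The error bound will force the zeros of a certain nonnegative quadratic to be closely spaced along an arc. By (3.3) the quadratic is then very small there, which forces its zeros closer still.

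*Step 1: coordinates.* By (B), we may assume $d=2$. At a point of zero curvature, a convex $C^4$ curve lies within $O(x^4)$ of its tangent. Theorem 3.2(ii) would then give $\alpha\le1/8$, so the curvature is positive everywhere.

Take $F$ from (M). Choose affine coordinates in which the contact point is the origin and the boundary is locally $\gamma(x)=(x,\,x^2+o(x^2))$. Then $F(\gamma(x))=o(x^4)$. In case (b), nonnegativity forces the fifth derivative to vanish as well, so $F(\gamma(x))=O(x^6)$. In both cases

$$F(\gamma(x))^\alpha=o(|x|). \tag{3.4}$$

Let $(\varphi_0,\dots,\varphi_4)=(1,x,x^2,xy,y^2)$, with span $V$. Since $\varphi_j(\gamma(x))=x^j(1+o(1))$, we have $F\notin V$. Thus $V$ and $F$ span all quadratics.

For small $t>0$, let $\Gamma_t=\gamma([-t,t])$, and let $U_t$ be the image under $\gamma$ of the uniform law on $[-t,t]$. Put $\Phi_t=(t^{-j}\varphi_j)_{j=0}^4$. As $t\to0$,

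$$\Phi_t(\gamma(ts))\to(1,s,s^2,s^3,s^4)\quad\text{uniformly for }|s|\le1. \tag{3.5}$$

Hence $\mathbb E_{U_t}\Phi_t\Phi_t^T$ has an invertible limit. For each $z\in\Gamma_t$, Lemma 2.1(iii) gives a probability measure $P_z$ on $\Gamma_t$ that agrees with $U_t$ on $V$ and has mass at least $c$ at $z$. Here $c$ is independent of $z$ and of small $t$.

*Step 2: an extremal moment vector.* Let $Q_t$ minimize $\mathbb E_QF$ over all $Q\in\mathscr P(\Xi)$ that agree with $U_t$ on $V$. No nonzero element of $V$ vanishes on $\Gamma_t$. The prescribed expectations of $\varphi_1,\dots,\varphi_4$ therefore lie in the interior of their attainable set, and a Lagrange multiplier $p_t\in V$ exists:

$$F_t:=F-p_t\ge0\ \text{ on }\Xi,\qquad \mathbb E_{Q_t}F_t=0 .$$

Note that $F_t\not\equiv0$. Let $Z_t$ be its zero set in $\Xi$. If $P$ agrees with $U_t$ on $V$, then $\mathbb E_PF-\mathbb E_{Q_t}F=\mathbb E_PF_t$, so

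$$\|m(P)-m(Q_t)\|\le C\,\mathbb E_PF_t\le C\,\mathbb E_PF, \tag{3.6}$$

with $C$ independent of $t$.

We claim that $Z_t\subset\partial\Xi$ for small $t$. By (3.6), $m(Q_t)-m(U_t)=o(t^4)$. The second moment matrix of $(1,x/t,y/t^2)$ under $Q_t$ thus tends to the invertible Gram matrix of $1,s,s^2$. Hence $Q_t$ is not carried by a line. An interior zero of $F_t$ would be a local minimum, and would force $Z_t$ into a line. This proves the claim.

Put $r_t=\max_{z\in\Gamma_t}\operatorname{dist}(z,Z_t)$. Apply the error bound to $P_z$ and $m(Q_t)$. By Lemma 2.1(ii) and (3.6),

$$r_t\le C\min\Big\{\max_{\Gamma_t}F,\ \max_{\Gamma_t}F_t\Big\}^\alpha. \tag{3.7}$$

In particular $r_t=o(t)$, by (3.4).

*Step 3: the boundary contains a conic arc.* Every point of $[-t,t]$ is within $r_t$ of a zero of $h_t=F_t\circ\gamma$. Choose five zeros $x_i=t(i/3+o(1))$, $i=-2,\dots,2$. At the points $\gamma(x_i)$ we have $p_t=F=o(t^4)$. By (3.5) and the invertibility of a Vandermonde matrix, the coefficient of $\varphi_j$ in $p_t$ is $o(t^{4-j})$. Thus $F_t\to F$. On $[-2t,2t]$ it follows that $h_t^{(4)}=o(1)$, and in case (b) that $h_t^{(6)}=O(1)$.

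Suppose $r_t>0$ along a sequence $t\to0$. From any $x\in[-t,t]$, take five steps of length $3r_t$ towards the farther endpoint of the interval. The six points visited give six distinct zeros of $h_t$ within $16r_t$ of $x$. By (3.3),

$$\max_{\Gamma_t}F_t=o(r_t^4)\ \text{ in case (a)},\qquad \max_{\Gamma_t}F_t=O(r_t^6)\ \text{ in case (b)}.$$

In both cases (3.7) gives $r_t=o(r_t)$, a contradiction. Hence $\Gamma_t\subset Z_t$ for small $t$.

*Step 4: the arc is the whole boundary.* Fix such a $t$. Lemma 2.1(iii) provides $P_z$ for every $z\in\Xi$, now with $c$ depending on $t$ only. Since $F_t$ vanishes on $\Gamma_t$, we have $\mathbb E_{P_z}F_t=cF_t(z)$. As in Step 2,

$$\operatorname{dist}(z,Z_t)\le CF_t(z)^\alpha\qquad(z\in\Xi). \tag{3.8}$$

Suppose $Z_t\ne\partial\Xi$. Parametrize the boundary by arclength from an endpoint of the maximal arc in $Z_t$ containing $\Gamma_t$, and let $h$ be $F_t$ in this parameter. With a suitable orientation, $h$ vanishes on some $[-s_0,0]$ but does not vanish identically on any $[0,s]$. In particular $h^{(4)}(0)=0$.

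Let $r(s)\in(0,s]$ be the largest distance from a point of $[0,s]$ to the zeros of $h$. Chords and shorter arcs have comparable lengths, and $Z_t\subset\partial\Xi$. So (3.8) gives $r(s)\le C\max_{[0,s]}h^\alpha$. For small $s$, stepping to the left as in Step 3 gives six zeros within $16r(s)$ of each point of $[0,s]$. By (3.3), $\max_{[0,s]}h^\alpha=o(r(s))$ as $s\to0$, a contradiction.

Thus $\partial\Xi$ lies on a conic, and $\Xi$ is an ellipse. □

### 3.4. A support with exponent exactly one sixth

In this subsection,

$$\rho(x,y)=1-x^2-y^2+x^3/10,\qquad \Xi=\{\xi:\|\xi\|\le3,\ \rho(\xi)\ge0\}. \tag{3.9}$$

The function $\rho$ is strongly concave on the disc of radius $3$, and $\Xi$ lies in the disc of radius $6/5$. Hence $\partial\Xi$ is analytic with positive curvature. As $\rho$ is irreducible, Bézout's theorem shows that a nonzero quadratic has at most six zeros on $\partial\Xi$, counted with multiplicity.

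For $z_1,z_2,z_3\in\partial\Xi$, not necessarily distinct, write $\omega(\xi)=\prod_i\|\xi-z_i\|$.

**Lemma 3.2.** *There are $\varepsilon_0,c,C>0$ with the following properties.*

*(i) If $u\ge0$ on $\partial\Xi$ is within $\varepsilon_0$ in $C^6(\partial\Xi)$ of a quadratic of norm one, then $u\ge c\,\omega^2$ on $\partial\Xi$ for some $z_1,z_2,z_3$.*

*(ii) For all $z_1,z_2,z_3$ and $g\in C^3(\partial\Xi)$, there is an affine function $L$ with $\|L\|\le C\|g\|_{C^3}$ and $|g-L|\le C\|g\|_{C^3}\,\omega$ on $\partial\Xi$.*

*Proof.* (i) First, a nonnegative $u\in C^{2k}(\mathbb R)$ with $u^{(2k)}\ge(2k)!\,c$ satisfies $u(s)\ge c\prod_{i=1}^k(s-s_i)^2$ for suitable $s_i$. This is clear for $k=0$. For $k\ge1$, $u$ has a minimizer $s_1$, and $u(s)-u(s_1)=(s-s_1)^2u_1(s)$, where

$$u_1(s)=\int_0^1(1-\tau)\,u''(s_1+\tau(s-s_1))\,d\tau .$$

Here $u_1\ge0$ and $u_1^{(2k-2)}\ge(2k-2)!\,c$, so induction applies.

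By compactness, it suffices to prove (i) in a $C^6$ neighbourhood of each quadratic $F$ of norm one. We may assume $F\ge0$ on $\partial\Xi$, since otherwise a small neighbourhood contains no nonnegative function. The zeros of $F$ then have orders $2k_j$ with $\sum_jk_j\le3$.

Around a zero of order $2k$, choose an arclength interval $[-r,r]$ on which $F^{(2k)}>0$, with $(\pm1)^iF^{(i)}(\pm r)>0$ for $0\le i\le2k$. These inequalities persist for $u$ close to $F$. Extend $u$ from $[-r,r]$ to $\mathbb R$ by its Taylor polynomials of degree $2k$ at $\pm r$, and apply the first paragraph. Projecting the $s_i$ onto $[-r,r]$ preserves the lower bound on that interval. Outside these intervals, $u$ is bounded below by a positive constant. Collect the points obtained, and add arbitrary ones if there are fewer than three.

(ii) A nonzero affine function has at most two zeros on $\partial\Xi$, counted with multiplicity. So $g$ has a unique affine Hermite interpolant $L$ at $z_1,z_2,z_3$. Represent the three points by arclength parameters in an interval of at most two thirds of the perimeter. The matrix of divided differences of $1,x,y$ is continuous and invertible on this compact family of triples. Hence $\|L\|\le C\|g\|_{C^2}$. For the remainder at $\xi$, apply the usual interpolation error formula to $g-L$, using the parameters of the $z_i$ nearest to that of $\xi$. □

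**Theorem 3.4.** *The body (3.9) admits the exponent $1/6$ and no larger one.*

*Proof.* Larger exponents are excluded by Theorem 3.3. Let $\|m(P)-m\|<r^6$ with $r$ small, and let $f$ be 1-Lipschitz with $f(0)=0$. By (2.1), it suffices to show that

$$\Delta:=\mathbb E_Pf-\phi_f(m)\le Cr .$$

After extension and mollification, which change $\Delta$ by at most $2r$, we may assume $\|f\|_{C^k}\le Cr^{1-k}$ for $1\le k\le6$. Since $\phi_f$ is upper semicontinuous, we may also assume $m\in\operatorname{int}\mathcal M$. Finally, assume $\Delta>0$.

Let $Q\in\mathcal P(m)$ attain $\phi_f(m)$. By duality, there is a quadratic $p\ge f$ on $\Xi$ with $\mathbb E_Q(p-f)=0$. Thus

$$\Delta+\mathbb E_P(p-f)=\mathbb E_Pp-\mathbb E_Qp\le Cr^6\|p\|.$$

Fix a large constant $K_0$. If $\|p\|\le K_0r^{-5}$, we are done. Otherwise $u=(p-f)/\|p\|$ satisfies the hypothesis of Lemma 3.2(i), and

$$u\ge0\ \text{ on }\Xi,\qquad \mathbb E_Qu=0,\qquad \mathbb E_Pu\le Cr^6 .$$

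Choose $C_0$ with $\|\nabla^2f\|\le C_0/r$. There are two cases.

*Case 1: $\nabla^2p$ has an eigenvalue below $-C_0/r$.* Then $u$ is strictly concave in a fixed direction, so $Q$ is carried by $\partial\Xi$. Split each point of $\Xi$ between the endpoints of its chord in that direction, preserving its mean. This takes $P$ to a measure $P'$ on $\partial\Xi$ with $\mu_{P'}=\mu_P$ and $\mathbb E_{P'}u\le\mathbb E_Pu$.

Lemma 3.2(i) gives $\mathbb E_Q\omega=0$ and $\mathbb E_{P'}\omega\le Cr^3$. By Lemma 3.2(ii),

$$|\mathbb E_{P'}g-\mathbb E_Qg|\le Cr^3\|g\|_{C^3}\qquad\text{for all }g\in C^3(\partial\Xi).$$

With $g=f$, the right side is at most $Cr$. With $g=\|\xi\|^2$, the splitting coupling gives

$$W_2(P,P')^2\le\mathbb E_{P'}\|\xi\|^2-\mathbb E_P\|\xi\|^2\le Cr^3.$$

Hence $\Delta\le Cr$.

*Case 2: $\nabla^2p\succeq-(C_0/r)I$.* We first show that both measures lie near a chord. For a suitable constant $C_1$, the quadratic

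$$F=\big(p+C_1r^{-1}(1+\|\xi\|^2)\big)/\|p\|$$

is convex and nonnegative on $\Xi$, with $\|F\|\ge1/2$ and $\mathbb E_QF\le Cr^4$. Expand $F$ about a minimizer $\xi_0$ in $\Xi$. Its constant, linear and quadratic terms are each nonnegative on $\Xi$. The constant term is $O(r^4)$, so one of the other two has norm at least $c$. In either event $F(\xi)\ge c\langle e,\xi-\xi_0\rangle^2$ on $\Xi$ for some unit vector $e$.

Rotate the coordinates so that $e$ is vertical, and let $S=[-2,2]^2$ in the rotated coordinates. Then $\Xi\subset\operatorname{int}S$, and $\rho$ is strongly concave on $S$. Next translate the coordinates so that the horizontal chord through $\mu_Q$ is $[-t,t]\times\{0\}$. We have $t>0$ and

$$\mathbb E_Qy^2+\mathbb E_Py^2\le Cr^4. \tag{3.10}$$

We now inscribe an ellipse containing this chord. Write

$$\rho(x,0)=(t^2-x^2)a(x),\qquad \partial_y\rho(x,0)/a(x)=l(x)+(t^2-x^2)b(x),$$

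with $l$ affine. Divided differences show that, on $S$, the polynomial $a$ lies between two positive constants and $l,b$ are bounded, uniformly over all chords. The function $\tilde\rho=\rho\,e^{-yb(x)}/a(x)$ has the sign of $\rho$ and equals $t^2-x^2+y\,l(x)+O(y^2)$. For a large constant $M$, the quadratic

$$q=t^2-x^2+y\,l(x)-My^2$$

is therefore uniformly strongly concave, and $\tilde\rho-2My^2\le q\le\tilde\rho$ on $S$. The ellipse $\{q\ge0\}$ meets $S$ only within $\Xi$, so by connectedness it lies in $\Xi$. Also $q_-\le2My^2$ on $\Xi$.

Suppose $\mathbb E_Qq\ge0$. Lemma 2.1(i) and (2.2) give $X\sim P$ and $Y$ with moments $m$ such that $\|X-Y\|_{L^2}\le Cr^3$. Then $\mathbb E\,q(Y)_-\le Cr^3$. Apply Lemma 3.1 after an affine map of bounded distortion that takes the ellipse to a disc. It yields $W_1(P,\mathcal P(m))\le Cr^{3/2}$.

Suppose instead $\mathbb E_Qq<0$. Under both $P$ and $Q$, (3.10) gives $\mathbb E|q|=\mathbb Eq+2\mathbb Eq_-\le Cr^4$, and hence

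$$\mathbb E(|x|-t)^2\le\mathbb E|x^2-t^2|\le Cr^2 .$$

Both measures are thus within $Cr$ of measures on $\{(\pm t,0)\}$. On a two-point set, $W_1$ equals the distance between the means. Therefore $W_1(P,Q)\le Cr$.

In both events $\Delta\le Cr$. □

### 3.5. Moments of higher order

Let $m^{(n)}(P)$ list all moments of $P$ of order at most $n$, and put $\mathcal P^{(n)}(Q)=\{P\in\mathscr P(\Xi):m^{(n)}(P)=m^{(n)}(Q)\}$.

**Theorem 3.5.** *Suppose $n\ge3$ and $d\ge2$. On every convex body there are $P$ and $Q_j$ with $m^{(n)}(Q_j)\to m^{(n)}(P)$ and $\inf_jW_1(P,\mathcal P^{(n)}(Q_j))>0$.*

*Proof.* Pass to a planar section and place the endpoints of a diameter at $(\pm1,0)$. Then $\Xi\subset\{|x|\le1\}$. After a reflection, $\Xi$ contains $[-\frac12,\frac12]\times[0,2\varepsilon]$ for small $\varepsilon>0$.

Let $n=3$. The cubic

$$y^2-2\varepsilon y(1-x^2)+\varepsilon^2(1-x^2)=\big(y-\varepsilon(1-x^2)\big)^2+\varepsilon^2x^2(1-x^2)$$

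is nonnegative on $\Xi$ and vanishes there only at $(-1,0)$, $(0,\varepsilon)$ and $(1,0)$. Let $Q_\varepsilon$ give these points the masses $\frac16,\frac23,\frac16$. Every member of $\mathcal P^{(3)}(Q_\varepsilon)$ is carried by them, so it is at distance at least $1/4$ from the uniform law $P$ on the diameter. By Simpson's rule, $m^{(3)}(Q_\varepsilon)\to m^{(3)}(P)$.

Let $n\ge4$, and let $Q_\varepsilon$ be the law of $(\frac12\cos\theta,\ \varepsilon(1+\sin\theta))$ with $\theta$ uniform. It is carried by an ellipse whose squared equation has degree four. So every member of $\mathcal P^{(n)}(Q_\varepsilon)$ is carried by $\{|x|\le\frac12\}$. Lemma 2.1(iii), with $U=Q_0$ and $\Phi=(1,x,\dots,x^n)$, gives $P$ on the diameter with $m^{(n)}(P)=m^{(n)}(Q_0)$ and an atom at $(1,0)$. Letting $\varepsilon\to0$ proves the claim. □

## 4. Quantitative stability of DRO problems

Let $\mathcal X$ be compact, and let $f:\mathcal X\times\Xi\to\mathbb R$ be continuous and $L$-Lipschitz in $\xi$. For an ambiguity set $\mathcal Q$, put

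$$\vartheta(\mathcal Q):=\min_{v\in\mathcal X}\ \sup_{P\in\mathcal Q}\mathbb E_Pf(v,\xi).$$

Let $\mathcal C\subset\mathcal M$ be nonempty and compact, and let $\mathcal P(\mathcal C)=\bigcup_{m\in\mathcal C}\mathcal P(m)$. Any feasible system of closed conditions on the mean and covariance has this form, including that of [4]. Let $\Xi^N\subset\Xi$ be a finite set such that every point of $\Xi$ is within $\beta$ of it. We consider the relaxed discretization

$$\mathcal P_N:=\Big\{P\in\mathscr P(\Xi^N):\min_{m\in\mathcal C}G(m(P),m)\le\beta\Big\}.$$

When $\mathcal C$ is a point, this is a Gelbrich ambiguity set restricted to the grid, and it is convex [8].

**Theorem 4.1.** *Suppose $\Xi$ is the unit ball.*

*(i) For all $m,m'\in\mathcal M$, with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$,*

$$|\vartheta(\mathcal P(m))-\vartheta(\mathcal P(m'))|\le5L\big(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_{\rm tr}\big)^{1/4}.$$

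*(ii) The set $\mathcal P_N$ is nonempty, its Hausdorff distance from $\mathcal P(\mathcal C)$ in $W_2$ is at most $\beta+2\sqrt\beta$, and*

$$-L\beta\le\vartheta(\mathcal P_N)-\vartheta(\mathcal P(\mathcal C))\le L(\beta+2\sqrt\beta).$$

*Proof.* For each $v$ we have $|\mathbb E_Pf-\mathbb E_Qf|\le LW_2(P,Q)$. Part (i) follows by applying Theorem 3.1(i) in both directions.

For part (ii), moving each point to a nearest grid point moves $P\in\mathcal P(\mathcal C)$ by at most $\beta$ in $W_2$. By (2.2), the result lies in $\mathcal P_N$. Conversely, Theorem 3.1(i) places every member of $\mathcal P_N$ within $\beta+2\sqrt\beta$ of $\mathcal P(\mathcal C)$. □

By (2.1), a uniform estimate as in (i) for all Lipschitz losses is equivalent to admitting the exponent $1/4$. Among $C^4$ bodies, it therefore holds only on ellipsoids. The next two examples show that some relaxation is needed in (ii), and that the rate is sharp for this scheme.

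**Example 4.1.** On the unit disc, prescribe mean zero and covariance $\operatorname{diag}(\frac14,0)$. Take nested grids with $\beta\to0$ that meet the horizontal axis exactly at $(\pm\frac12,0)$. The only grid measure with the exact moments is $\frac12(\delta_{(1/2,0)}+\delta_{(-1/2,0)})$. The feasible measure $\frac34\delta_{(0,0)}+\frac18(\delta_{(1,0)}+\delta_{(-1,0)})$ stays at distance $1/2$ from it. Thus the unrelaxed scheme need not converge even when it is feasible, and the constants in [7, Theorem 3.2] can be unbounded under refinement.

**Example 4.2.** On the unit disc centred at $(0,1)$, take $P,Q$ from (3.2). Here $t-\ell(h)\sim\sqrt{2h}$ and $G(m(P),m(Q))=\sqrt3\,h$. Let $\mathcal C=\{m(Q)\}$ and $\beta=\sqrt3\,h$, and let the grid contain the atoms of $P$. For the convex piecewise linear loss $(x-\ell(h))_+$, we get

$$\vartheta(\mathcal P(\mathcal C))=0,\qquad \vartheta(\mathcal P_N)\ge(t-\ell(h))/8\ge c\sqrt\beta .$$

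**Remark 4.1.** We do not know whether a convex body with less than $C^4$ regularity can admit the exponent $1/4$. We also do not know whether the threshold $1/6$ in Theorem 3.3 is sharp when $d\ge3$.
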